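\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\title{Amazons is PSPACE-complete on a Single Row}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\W}{\mathsf{W}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\burn}{\blacksquare}
\newcommand{\gap}[1]{\,[#1]\,}
\newcommand{\blank}{\phantom{\W}}

\begin{document}
\maketitle

\begin{abstract}
Amazons is a territorial game played with chess queens that burn squares off the board. Hearn \cite{Hearn05}, and independently Furtak, Kiyomi, Uno, and Buro \cite{FKUB}, proved it PSPACE-complete on $n\times n$ boards. Hearn's proof lays out a circuit in the plane, with wires, turns, and crossovers. We ask whether this geometry is needed.

It is not: deciding the winner is PSPACE-complete on a $1\times n$ board, written out square by square. This holds for positions with no burned squares, and also for positions that burned squares divide into regions of at most three amazons each. Our gadgets can be walled off from one another completely. Every signal travels through a single bit, namely whose turn it is.

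With at most two amazons per region, one row can be solved in polynomial time. We show that a second row restores PSPACE-completeness, even when every region holds exactly one amazon of each color.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
Amazons, a 1988 invention of Walter Zamkauskas, has been studied mathematically in two ways. One line of work concerns large boards. Buro \cite{Buro} proved that endgames in which the two colors are separated are NP-equivalent. Hearn \cite{Hearn05,Hearn09} and Furtak et al.\ \cite{FKUB} proved that the general game is PSPACE-complete. These constructions grow in both dimensions, and we know of no earlier hardness result for boards of bounded height. The other line concerns the narrow, independent regions into which a board breaks up late in a game. Berlekamp \cite{Berlekamp00} analyzed sums of two-row regions with one amazon of each color, and Snatzke \cite{Snatzke} computed values of positions that fit in a $2\times 11$ rectangle.

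We show that narrow, independent regions already carry the full complexity of the game. One row with three amazons per region is PSPACE-complete (Theorem~\ref{thm:row}), and so are two rows with two amazons per region (Theorem~\ref{thm:two}). One row with at most two amazons per region is easy (Theorem~\ref{thm:easy}).

The closest precedent is the hardness of sums of simple abstract games, due to Morris \cite{Morris} and sharpened by Yedwab \cite{Yedwab} and Moews \cite{Moews}. Wolfe \cite{Wolfe} built on their work to show that Go endgames are PSPACE-hard. That route passes through partition problems and needs numbers with polynomially many binary digits, which Wolfe represents by fractions of a point. Our numbers are lengths of corridors, so they must be polynomially bounded, and a different reduction is required. It borrows from Berlekamp \cite{Berlekamp19} the idea of playing alongside a stack of evenly spaced coupons.

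\paragraph{Amazons Rules.}
Each square of a rectangular board is empty, burned, or occupied by a White or Black \emph{amazon}. The players take turns, starting with White. A turn has two parts. The player slides one of his amazons one or more squares along a row, column, or diagonal. From its new square he then shoots an \emph{arrow} in the same manner, and the square where the arrow lands is burned. Amazons and arrows may pass over and land on empty squares only; the square just vacated counts as empty. A player with no legal move on his turn loses.

A \emph{region} is a component of the unburned squares, where squares sharing a side or a corner are adjacent. Play in one region cannot affect another. A position is always given by listing the contents of every square.

\begin{figure}[ht]
\[
\begin{array}{|*{12}{c|}}\hline
\B&\blank&\blank&\blank&\blank&\W&\blank&\blank&\B&\blank&\blank&\blank\\\hline
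\end{array}
\]
\[
\begin{array}{|*{12}{c|}}\hline
\B&\W&\blank&\blank&\blank&\blank&\blank&\burn&\B&\blank&\blank&\blank\\\hline
\end{array}
\]
\caption{A one-row position, before and after a winning move by White.}
\label{fig:row}
\end{figure}

In Figure~\ref{fig:row}, White slides as far left as possible and shoots as far right as possible. He can now make five more moves while holding Black to three.

\section{PSPACE-completeness}

\paragraph{Formula Game.}
We start from the same game as Hearn. Let $F$ be a CNF formula without negations. White and Black alternately choose unchosen variables, White first. White's variables become true and Black's become false, and White wins iff $F$ ends up true. Schaefer \cite{Schaefer} proved that deciding the winner is PSPACE-complete, even if each clause has at most 11 variables. (Galliot \cite{Galliot} has lowered this to 4; any constant will do here. These results are often stated with Black moving first. Adding a clause that consists of one new variable converts that version to ours.) We assume that $F$ has a clause, and that no clause is empty.

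The winner of the formula game can still win if his opponent sometimes passes. On a pass, he imagines that the opponent has chosen an arbitrary free variable. If the opponent later chooses that variable, he treats this as another pass. Once the imagined game is over, he chooses arbitrarily. He ends with every variable that he holds in the imagined game, which suffices because $F$ has no negations.

The reduction has two stages. We first show that a row of amazons can simulate a game of taking coupons from a table. We then build a coupon game in which the most valuable coupons are the variables, and the taking of the rest evaluates $F$.

\paragraph{Sweeping.}
On a single row, a \emph{gap} is a maximal run of empty squares. A gap is \emph{contested} if it is bordered by amazons of both colors, and \emph{dead} if it is bordered by no amazon. Any other gap is bordered by amazons of just one player, and is \emph{private} to him. Let $N$ be the total length of the gaps that are not dead.

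The \emph{stretch} of an amazon consists of its square and the gaps it borders. An amazon that borders a gap can \emph{sweep}: it moves to an end of its stretch and shoots at the other end, as in Figure~\ref{fig:row}. This replaces the gaps it bordered by one private gap, shorter by one square than their total (and so possibly of length zero).

Each one-row position defines a \emph{claiming game}. The players begin by owning their private gaps, and alternate with White first. A move is to pick an amazon of one's own that borders an unclaimed contested gap, and to claim all the unclaimed contested gaps it borders. Both players have a move as long as such a gap remains. When none remains, a player's \emph{share} is the total length of the gaps he owns. The shares add up to $N$, and the \emph{margin} is White's share minus Black's.

\begin{lem}\label{lem:sweep}
White wins a one-row Amazons position iff he can force a positive margin in its claiming game.
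\end{lem}

\begin{proof}
Suppose a player $P$ can force a share of at least $q$. We show that he can play Amazons so as never to be stuck before he has made $q$ moves. He follows his strategy in an imagined claiming game, and maintains two conditions.
\begin{enumerate}
\item[(i)] Every unclaimed contested gap of the imagined game is intact on the board, and the two amazons bordering it have not moved.
\item[(ii)] The total length of $P$'s private gaps on the board is at least the total he owns in the imagined game, minus the number of moves he has made.
\end{enumerate}
Note that moving an amazon changes neither the gaps outside its stretch nor the squares bordering them.

Suppose the opponent moves an amazon. If it bordered an unclaimed contested gap, $P$ imagines that the opponent picked this amazon. Otherwise $P$ imagines an arbitrary legal move, if the imagined game is not over. In both cases the stretch of the amazon contained no gap that is still unclaimed, and no gap private to $P$. So (i) and (ii) persist.

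On his own turn, if the imagined game is not over, $P$ sweeps with the amazon that his strategy picks. His private total changes by at least the length newly claimed, minus one. If the imagined game is over and he has made fewer than $q$ moves, then by (ii) he has a private gap. He sweeps with an amazon bordering it, which lowers his private total by at most one. Again (i) and (ii) persist.

Every move reduces the number of empty squares by one, and dead gaps stay empty, so the game lasts at most $N$ moves. Suppose White can force a share greater than $N/2$, and plays as above. If he lost, both players would have made more than $N/2$ moves, which is impossible. In the remaining case Black can force a share of at least $N/2$. If he played as above and lost, he would have made at least $N/2$ moves and White one more than he, which is also impossible.
\end{proof}

\paragraph{Coupons.}
A \emph{coupon game} starts with finitely many coupons on a table, each with a positive integer value. Some of them carry a \emph{stub}, which is a further coupon with no stub of its own. The players alternately take one coupon from the table, White first, until the table is empty. If White takes a coupon with a stub, the stub is discarded. If Black takes it, the stub is put on the table. The \emph{score} is the total value taken by White minus the total taken by Black.

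Call the game \emph{standard} if, whenever a coupon of value $t$ has a stub of value $s$, the number $s$ is even and $t\ge 4s$. Let $\mu$ be half the sum of the values of all the stubs. Figure~\ref{fig:coupons} shows a gadget for each coupon initially on the table.

\begin{figure}[ht]
\[
\begin{array}{c@{\hspace{5em}}c}
\W\gap{t}\B & \B\gap{t-s/2}\W\gap{s}\B\\[1ex]
\text{(a) Value $t$, no stub} & \text{(b) Value $t$, stub of value $s$}
\end{array}
\]
\caption{Coupon gadgets. The symbol $[x]$ stands for $x$ empty squares.}
\label{fig:coupons}
\end{figure}

\begin{lem}\label{lem:coupon}
Place the gadgets of a standard coupon game end to end in a row, with or without burned squares between them. If White can force a score of at least $v$, he can force a margin of at least $v+\mu$. If Black can force a score of at most $v$, he can force a margin of at most $v+\mu$.
\end{lem}

\begin{proof}
Each gadget begins and ends with an amazon, so the only gaps are those shown. Claiming the gap in (a) corresponds to taking the coupon. If White is first to claim in (b), he gets both gaps, which adds $t+s/2$ to the margin. If Black is first and claims the long gap, this adds $-t+s/2$, and leaves a gap of length $s$ that either player may claim. These moves reproduce the coupon game, with an extra $s/2$ for each gadget (b). This proves the statement for Black.

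The only other possible move is for Black to claim the short gap of (b) first. White then pretends that the two gaps have been exchanged. The gap that remains is longer than he pretends, so his share is at least what it is in the pretended play. The sum of the shares is fixed, so the same is true of the margin.
\end{proof}

\paragraph{The Clock.}
We now build a coupon game from $F$. Every coupon, stubs included, will have a \emph{rank} in $\{1,\dots,2K\}$, for an integer $K$ chosen below. Values will be nearly proportional to ranks. The ranks will obey three rules.
\begin{enumerate}
\item[(R1)] There is exactly one coupon of each odd rank $1,3,\dots,2K-1$. These \emph{clock} coupons start on the table and have no stubs.
\item[(R2)] A stub has lower rank than the coupon that carries it.
\item[(R3)] No two coupons have the same rank, unless that rank is $2K$.
\end{enumerate}

The \emph{rank score} of a completed play is its score computed with ranks in place of values. Call the play \emph{orderly} if each taken coupon of rank below $2K$ went to White when an even number of the coupons taken in the play outrank it, and to Black otherwise. This is what happens if the coupons are taken from the top down. The clock gives all top-down plays the same rank score, whichever stubs appear, and it penalizes disorder.

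\begin{lem}\label{lem:clock}
Suppose one player always takes a coupon of the highest rank on the table. Then either the play is orderly and its rank score is $K$, or its rank score differs from $K$ by at least $2$ in that player's favor.
\end{lem}

\begin{proof}
List the coupons taken in the play so that their ranks are $e_1\ge e_2\ge\cdots$. Let $c(u)$ be the number of these ranks that are at least $u$. The sum $e_1-e_2+e_3-\cdots$ counts the $u\in\{1,\dots,2K\}$ for which $c(u)$ is odd. By (R1), $c(2v-1)=c(2v)+1$ for $1\le v\le K$, so exactly one of these two numbers is odd. Hence
\[
e_1-e_2+e_3-\cdots=K.
\]

Suppose our player makes move number $m$ of the play. At that moment one of the first $m$ coupons in the list has not yet been taken. Either it is on the table, or it is a stub that will appear later, and the coupon carrying it is on the table. By (R2), he takes a coupon of rank at least $e_m$.

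If equality holds at each of his moves, the rank score is $K$. By (R3), the coupons of rank below $2K$ that he holds are then exactly those in the odd places of the list if he is White, and the even places if he is Black. So the play is orderly. If some inequality is strict, his total rank is larger by at least one and his opponent's is smaller by the same amount.
\end{proof}

\paragraph{Wiring.}
In an orderly play, a coupon with a stub acts as a wire. It reads whose turn it is at its own rank. Depending on the answer, it does or does not insert an extra move at the rank of its stub. We use such wires to compute parities of sets of variables.

Let the variables of $F$ be $x_1,\dots,x_k$. For each clause, list all subsets of its variables, including the empty set. Concatenate these lists, keeping repetitions, to obtain $S_1,\dots,S_r$. Then $r\ge2$, and $r$ is at most $2^{11}$ times the number of clauses. Define linear forms over $\mathbb F_2$ by
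\[
\sigma_i=x_i+x_{i+1}+\dots+x_k\quad(1\le i\le k),\qquad
\lambda_j=\sum_{x\in S_j}x\quad(1\le j\le r),\qquad
\lambda_{r+1}=\sigma_1.
\]
The $\sigma_i$ are a basis for the linear forms. So for each $j\le r$ we can compute a set $I_j\subseteq\{1,\dots,k\}$ with
\begin{equation}\label{eq:I}
\sum_{i\in I_j}\sigma_i=\lambda_j+\lambda_{j+1}.
\end{equation}
Put $\beta_j=2(k+1)j$, $L=\beta_{r+1}$, and $K=10L$. Besides the clock, the table initially holds the following coupons, each with a stub.
\begin{center}
\begin{tabular}{l|l|l}
Coupon & Rank & Rank of its stub\\\hline
\emph{variable} $X_i$, for $1\le i\le k$ & $2K=20L$ & $4L+2(r+1)i$\\
\emph{probe} $P_{ij}$, for $1\le j\le r$ and $i\in I_j$ & $4L+2(r+1)i-2j$ & $\beta_j+2i$
\end{tabular}
\end{center}
All these ranks are even. The probes and the stubs of the variables lie strictly between $4L$ and $5L$. The probe $P_{ij}$ lies below the stub of $X_i$, and above that of $X_{i-1}$ if $i>1$. The stub of $P_{ij}$ lies strictly between $\beta_j$ and $\beta_{j+1}\le L$. Rules (R1)--(R3) follow. Also, no coupon has rank $\beta_j$, and a coupon has at least four times the rank of its stub.

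A play assigns $x_i=1$ (true) if White takes $X_i$, and $x_i=0$ if Black does.

\begin{lem}\label{lem:wire}
For each $j\le r$, one of the two clock coupons of rank $\beta_j\pm1$ has the following property: in every orderly play, it goes to White iff $\lambda_j=1$. This coupon can be identified in polynomial time.
\end{lem}

\begin{proof}
Write $f\sim g$ if, over all orderly plays, $f$ and $g$ differ modulo 2 by a constant that can be computed from the construction in polynomial time. Coupons that start on the table are taken in every play, so in each count below they contribute only such a constant.

The stub of $X_i$ is taken iff $x_i=0$. The only stubs that outrank $P_{ij}$ are those of $X_i,\dots,X_k$. So the number of taken coupons that outrank $P_{ij}$ is $\sim\sigma_i$. Let $z_{ij}$ be 1 if the stub of $P_{ij}$ is taken, and 0 otherwise. It is taken iff Black takes $P_{ij}$, that is, iff the number just counted is odd. Hence $z_{ij}\sim\sigma_i$.

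The stubs that outrank the clock coupon of rank $\beta_j+1$ are those of all the variables, and those of the probes $P_{ij'}$ with $j'\ge j$. By \eqref{eq:I}, the number of taken coupons that outrank it is
\[
\sim\ \sigma_1+\sum_{j'=j}^{r}\sum_{i\in I_{j'}}z_{ij'}
\ \sim\ \lambda_{r+1}+\sum_{j'=j}^{r}(\lambda_{j'}+\lambda_{j'+1})
\ =\ \lambda_j .
\]
No coupon has rank $\beta_j$, so the count for the clock coupon of rank $\beta_j-1$ is larger by exactly one. Thus one of the two counts is always congruent to $\lambda_j+1$, and the constants tell us which. That coupon goes to White iff $\lambda_j=1$.
\end{proof}

\paragraph{Logic.}
For each $j\le r$, \emph{mark} the coupon given by Lemma~\ref{lem:wire}. These $r$ coupons are distinct, since $\beta_{j+1}-\beta_j\ge4$. Our wires compute only parities, but a familiar counting argument turns a sum of parities into an \textsc{Or}.

\begin{lem}\label{lem:logic}
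In an orderly play, the players take equally many marked coupons if $F$ is true. If $F$ is false, Black takes at least two more than White.
\end{lem}

\begin{proof}
Consider a clause with $c$ variables, and the $2^c$ marked coupons that belong to its subsets. If the clause has a true variable, then adding or removing that variable pairs each subset of odd sum with one of even sum. By Lemma~\ref{lem:wire}, the $2^c$ coupons are split evenly. If the clause is false, every sum is zero, and Black takes all $2^c\ge2$ of them. Now add over the clauses.
\end{proof}

\paragraph{Winning.}
Give each coupon a value equal to $r$ times its rank, plus 1 if it is marked. Only clock coupons are marked, so the game is standard. It has $O(kr)$ coupons, each of value $O(kr^2)$. Let $T=rK$.

\begin{lem}\label{lem:win}
If White wins the formula game, he can force a score of at least $T$. If Black wins the formula game, he can force a score of at most $T-2$.
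\end{lem}

\begin{proof}
While variable coupons remain, the winner of the formula game takes them according to his winning strategy. He treats the taking of any other coupon by his opponent as a pass. Afterward he takes the highest-ranked coupon on the table. The variables have the top rank, so Lemma~\ref{lem:clock} applies to him.

The score is $r$ times the rank score, plus the difference in marked coupons. Suppose the play is orderly with rank score $K$. Then $F$ has the truth value that the winner wants. By Lemma~\ref{lem:logic}, the score is $T$ if he is White, and at most $T-2$ if he is Black. In the other case, the ranks move the score at least $2r$ away from $T$ in his favor, and the marks move it back by at most $r$. This leaves him at least $r\ge2$ better off than $T$.
\end{proof}

\begin{thm}\label{thm:row}
Amazons is PSPACE-complete on $1\times n$ boards. It remains so under either one of the following restrictions:
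\begin{enumerate}
\item[(a)] no square is burned;
\item[(b)] every region contains at most three amazons.
\end{enumerate}
\end{thm}

\begin{proof}
Given $F$, build the coupon game above and place its gadgets end to end. At the right end of the row add one more gadget, $\B\gap{T+\mu-1}$, whose gap is private to Black. For (a), put nothing between consecutive gadgets. For (b), put one burned square between them. The row has length $O(k^2r^3)$ and can be written down in polynomial time.

The last gadget lowers every margin by $T+\mu-1$. By Lemmas~\ref{lem:coupon} and~\ref{lem:win}, White can force a margin of at least $1$ if he wins the formula game, and Black can force a margin of at most $-1$ otherwise. By Lemma~\ref{lem:sweep}, the Amazons position and the formula game have the same winner.

Membership in PSPACE holds on any board, as noted in \cite{Hearn05}: each move burns a square, so a depth-first search of the game tree needs only polynomial space.
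\end{proof}

\section{Endgames with Two Amazons per Region}

\paragraph{One Row.}
The third amazon in Theorem~\ref{thm:row}(b) is needed. Hearn \cite{Hearn05} also asked about boards that hold only a constant number of amazons in all. On one row, Lemma~\ref{lem:sweep} settles that case too.

\begin{thm}\label{thm:easy}
The winner of a $1\times n$ position can be found in polynomial time if every region contains at most two amazons. The winner of any $1\times n$ position with $p$ amazons in all can be found in time $2^p n^{O(1)}$.
\end{thm}

\begin{proof}
In the first case no amazon borders two contested gaps. So each move of the claiming game claims one contested gap, and either player may claim any that remains. A player who always claims the longest gets, at move $m$ of the play, at least the $m$th longest of the original contested gaps. These guarantees for the two players together account for all the contested squares, so they give the optimal shares.

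In the second case there are fewer than $p$ contested gaps. A state of the claiming game is a subset of them and a player to move, so dynamic programming applies.
\end{proof}

\paragraph{Game Values.}
With two rows we can make a coupon with a stub from just two amazons. We will need its value only up to a constant. We use the standard theory of short games \cite{Siegel}, with White as Left. A position is the sum of its regions. We have $X\ge Y$ iff no Black option of $X$ is $\le Y$ and no White option of $Y$ is $\ge X$. In that case, if White wins $Y$ moving first, he also wins $X$ moving first. We will use four standard facts, and their mirror images for Black.

\begin{itemize}
\item \emph{Comparison.} $X\ge Y$ if each White option of $Y$ is $\le$ some White option of $X$, and each Black option of $X$ is $\ge$ some Black option of $Y$.
\item \emph{Counting.} Suppose White can make $p$ moves in $X$ whatever Black does, and Black can make at most $q$ moves as long as White makes no others. Then $X\ge p-q$.
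\item \emph{Answering.} Say that White \emph{can reach} an integer $z$ in $X$ if $X>z$ or some White option of $X$ is $\ge z$. Either condition implies $X\not\le z$. Suppose White can reach $z$ in every Black option of $X$. If also $z\le0$, or White can reach $z$ in $X$ itself, then $X\ge z$.
\item \emph{Translation.} If $X$ is not equal to a number and $z$ is an integer, then $X+z$ equals the game obtained by adding $z$ to every option of $X$.
\end{itemize}

\paragraph{Two Rows.}
Write $u_i$ and $d_i$ for the upper and lower squares of column $i$. The region $Z(a,b)$, shown in Figure~\ref{fig:Z}, consists of $u_1,\dots,u_{b+3}$ and $d_{1-a},\dots,d_3$. Black stands on $u_3$ and White on $d_3$. The \emph{long arm} consists of the $a$ squares $d_i$ with $i\le0$, and its \emph{mouth} is $d_0$. The \emph{short arm} consists of the $b$ squares $u_i$ with $i\ge4$, and its mouth is $u_4$.

\begin{figure}[ht]
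\[
\begin{array}{|*{9}{c|}}\hline
\burn&\burn&\burn&\burn&u_1&u_2&\B&u_4&u_5\\\hline
d_{-3}&d_{-2}&d_{-1}&d_0&d_1&d_2&\W&\burn&\burn\\\hline
\end{array}
\]
\caption{The region $Z(4,2)$.}
\label{fig:Z}
\end{figure}

Whoever moves first takes the long arm. If that is White, Black keeps the short arm. If it is Black, the short arm is still at stake: White can enter it, or Black can burn its mouth.

\begin{lem}\label{lem:Z}
Let $b\ge1$ and $a\ge2b$. For an integer $c$, let
\[
J_c=\bigl\{\,a-b+c\bigm|\{\,b-a+c\mid -a+c\,\}\bigr\}.
\]
Then $J_{-6}\le Z(a,b)\le J_6$.
\end{lem}

\begin{proof}
We use counting in two situations. First, a player \emph{holds} an arm if he stands on its mouth and the rest of it is empty. If the arm has length $x$, he can make $x-1$ moves by stepping outward and shooting back each time. After one or more moves the region has at most $a+b+3$ empty squares, and at most $a+b+4-x$ of them lie outside that arm. So holding the long arm is worth at least $a-b-5$ to the holder, and holding the short arm at least $b-a-5$.

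Second, a player \emph{blocks} a column if each of its squares is burned or occupied by him. By staying put, he then confines his opponent and the opponent's arrows to one side of it.

By comparison, the lower bound follows from claims 1--3, and the upper bound from claims 4--6.

\begin{enumerate}
\item \emph{White has an option $\ge a-b-6$.} He slides to $d_0$ and shoots $d_1$, holding the long arm.

\item \emph{After any one Black move, White has an option $\ge b-a-6$.} Black's new square and his arrow lie on a common row, column, or diagonal. No such line joins the short arm to a square $d_i$ with $i\le2$. So either all those squares $d_i$ are empty, or the whole short arm is. White accordingly moves to $d_0$ or to $u_4$ and shoots back one square, holding an arm.

\item \emph{After any two Black moves, the value is $\ge -a-6$.} By answering, it suffices to show that White can reach $-a-6$ after any third Black move. White is still on $d_3$. If $u_4$ is burned, he already blocks column 4. If $u_4$ is empty, he blocks column 4 by moving there and shooting back. Otherwise Black is on $u_4$. Then White already blocks column 3 if $u_3$ is burned, and otherwise does so by moving to $u_3$ and shooting $d_3$. In every case Black is confined to at most $a+6$ squares, one of which he occupies. The resulting value is at least $-a-5$.

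\item \emph{After any one White move, the value is $\le a-b+6$.} This integer is positive, so by answering it suffices to show that Black can reach it after any second White move. Black is still on $u_3$. If the short arm is empty, he moves to $u_4$ and shoots back, holding it. The value is then at most $a-b+5$.

If the short arm is not empty, we claim that White is on $d_3$ or in the short arm. With $u_3$ occupied, the only way for an amazon or arrow to enter or leave the short arm is the single step between $d_3$ and $u_4$. This proves the claim if White's second move or second arrow ended in the short arm. Otherwise his first arrow did. He had just left $d_3$ when he shot it, so he was in the short arm, and the claim again follows.

Black now blocks column 2. If both its squares are empty, he moves to $u_2$ and shoots $d_2$. If just one is empty, he moves there and shoots back. If both are burned, no move is needed. White is confined to $b+2$ squares, so the resulting value is at most $b+1\le a-b+1$.

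\item \emph{Let $Y$ result from Black's opening move to $u_2$, shooting $d_2$. Every White option of $Y$ is $\le b-a+6$.} Black blocks column 2. He can step to $d_1,d_0,\dots,d_{1-a}$, shooting back each time, and column 2 stays blocked. So he has $a+1$ moves, while White has at most $b+1$.

\item \emph{$Y$ has a Black option $\le -a+6$.} Black moves to $u_1$ and shoots $u_4$; call the result $Y'$. White can now move only to $u_2$ or $u_3$, and from neither can he hit the long arm. So in $Y'$, and in each of its White options, Black can move to $d_0$ and shoot $u_1$. He then has $a-1$ moves. White is confined to columns 1--3, which have at most three empty squares. The value is at most $4-a$. By answering, $Y'\le-a+6$.\qedhere
\end{enumerate}
\end{proof}

\begin{thm}\label{thm:two}
Amazons is PSPACE-complete on $2\times n$ boards, even if every region contains exactly one amazon of each color.
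\end{thm}

\begin{proof}
Take the coupon game of Lemma~\ref{lem:win}, and let $\ell$ be the number of coupons initially on the table. Multiply all values by $M=6\ell+1$. The game is still standard; let $\mu$ be half the sum of its new stub values. If White wins the formula game he can force a score of at least $MT$, and otherwise Black can force at most $M(T-2)$.

Associate with a coupon of value $t$ the game
\[
C(t)=\{t\mid -t\}\qquad\text{or}\qquad C(t,s)=\bigl\{t\bigm|\{s-t\mid -s-t\}\bigr\},
\]
according as it has no stub or a stub of value $s$. These games are hot, so none equals a number. The Black option of $C(t,s)$ equals $C(s)-t$. Let $X$ be the sum of the games associated with the coupons on the table.

Consider $X+z$, for an integer $z$. As long as a coupon remains, translation lets us absorb $z$ into its summand. The options of the resulting sum are exactly the moves of the coupon game, with the value taken added to $z$ for White and subtracted for Black. When no coupon remains, the game is the integer $z$ plus the score. By induction on the length of play, White wins $X+z$ moving first if he can force this integer to be positive, and loses if Black can force it to be negative.

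Now build a two-row board from the following regions, separated by burned columns. Regions written in one line have their other row burned.
\begin{itemize}
\item For a coupon with no stub, use $\W\gap{t}\B$. Any move leaves $t-1$ empty squares, and a sweep secures them all. So its value is $\{t-1\mid 1-t\}$, which lies between $C(t)-1$ and $C(t)+1$.
\item For a coupon with a stub, use $Z(a,b)$ with $a=t+3s/2$ and $b=2s$. Since $t\ge4s$, we have $a\ge2b$. Here $J_c=C(t,s)-s/2+c$. So by Lemma~\ref{lem:Z} the region lies between $C(t,s)-s/2-6$ and $C(t,s)-s/2+6$.
\item Add the regions $\B\,\W\gap{\mu}$ and $\W\,\B\gap{M(T-1)}$. By counting, their values are $\mu$ and $-M(T-1)$.
\end{itemize}
The board can be built in polynomial time, and its value $A$ satisfies
\[
X-M(T-1)-6\ell\ \le\ A\ \le\ X-M(T-1)+6\ell .
\]
If White wins the formula game, he can force the final integer in the left-hand game to be at least $M-6\ell=1$, so he wins $A$. Otherwise Black can force the final integer in the right-hand game to be at most $-M+6\ell=-1$, so White loses $A$. Membership in PSPACE is as before.
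\end{proof}

The same argument, applied to $X-M(T-1)$, gives a result about abstract games. Deciding the winner of a sum of an integer and games of the forms $\{x\mid y\}$ and $\{x\mid\{y\mid z\}\}$ is PSPACE-complete, even when all the entries are integers written in unary.

\section{Conclusion}

Amazons is PSPACE-complete without any wiring on the board. Fix the number $h$ of rows and a bound $p$ on the number of amazons per region. Since unused rows can be burned, the game is PSPACE-complete whenever $p\ge3$, or $p=2$ and $h\ge2$. It is in P when $h=1$ and $p\le2$. When $p=1$, every position is a simple endgame in the sense of Buro \cite{Buro}, so the problem is in $\mathrm{P}^{\mathrm{NP}}$. Unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{PSPACE}$, we have therefore found exactly the pairs $(h,p)$ for which the game is PSPACE-complete.

Our clock uses gaps of many different lengths, and we do not know whether one row stays hard when all gaps have bounded length. We also do not know whether Theorem~\ref{thm:row}(a) has an analogue for square boards with no burned squares. There a single amazon no longer serves as a wall, and Lemma~\ref{lem:sweep} does not apply.

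\end{document}
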